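# Matrix Balancing and the Value of Feedback in Suppressing Stochastic Epidemics

Claude

*Autonomous unpublished manuscript*

Abstract— **In the mean-field susceptible-infected-susceptible (SIS) model, the least curing budget that eliminates an epidemic on a directed weighted network is the value $G^*$ of a matrix balancing problem. We ask how much of this budget can be saved for the exact $2^N$-state process when the controller receives feedback at a fixed sampling period. We consider networks of bounded heterogeneity whose conductance is bounded below and whose individual infection rates are sufficiently small, such as regular expanders of large constant degree. On these networks, saving a small fraction $\epsilon$ of $G^*$ takes on the order of $\epsilon^2N$ bits per unit time. Below a constant multiple of this rate, an epidemic that starts from full infection survives for a time exponential in $N$, whatever the sensor and controller. At a larger multiple, pooled testing ends it in logarithmic time. In particular, the static allocation obtained by matrix balancing is asymptotically optimal on these networks among all policies that receive $o(N)$ bits per unit time. Neither the conductance assumption nor the smallness of the infection rates can be dropped.**

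## I. Introduction

Mai and Battou [1], building on [2], showed that the cheapest curing rates that suppress an SIS epidemic on a directed weighted network can be computed by asynchronous matrix balancing. Like much of the literature on curing allocation, they replace the epidemic by its mean-field approximation and keep the curing rates fixed. The resulting budget $G^*$ is safe: any larger budget also ends the exact stochastic process quickly.

This leaves open whether $G^*$ is needed. The approximation overestimates the infection, the resources could be moved around in time, and a controller that knows who is infected need not treat healthy nodes. The last advantage requires information, which is itself scarce in a large network. We therefore ask how the necessary budget depends on the number $R$ of bits that reach the controller per unit time.

**Our Contributions:** We fix a sampling period and assume that the costs, balancing coefficients and optimal mean-field curing rates each vary by a bounded factor across the network.

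(i) Suppose that the balanced matrix has conductance bounded below and that every single infection rate is sufficiently small, depending on $\epsilon$ but not on $N$. We prove that under every policy with budget $(1-\epsilon)G^*$ and $R\le c_0\epsilon^2N$, a fully infected network stays infected for an *exponentially long time* (Theorem 1). The sensor may see the whole past of the epidemic and encode it arbitrarily.

(ii) For small $\epsilon$ and large $N$, we give a policy with the same budget that uses $O(\epsilon^2N)$ *pooled tests* per period and ends the epidemic in expected time $O(\epsilon^{-1}\log N)$ (Theorem 2). Thus, under the assumptions of (i) and in the limit of large degree, the critical budget for small $R/N$ is
$$G^*\big(1-\Theta(\sqrt{R/N})\big).$$

(iii) We show that the conclusion of (i) fails, even for static allocations, without the conductance assumption or without the smallness of the infection rates.

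The square root has a simple heuristic explanation. At prevalence $p$, a fraction of about $p$ of all transmissions hit nodes that are already infected, which saves that fraction of the budget. Each bit is worth a bounded number of cures, which saves a further fraction of order $R/(pN)$. The controller must pass through every prevalence level, and $p+R/(pN)$ is smallest at $p=\sqrt{R/N}$.

Section II discusses earlier work and Section III sets up the model. Section IV proves the lower bound, Section V analyzes pooled testing, and Section VI gives the two examples.

## II. Related Work

Optimal static allocations for the mean-field model are computed in [1]–[3]. For the exact process, a spectral condition implies fast extinction [4]. Borgs et al. [5] showed that curing in proportion to degree suffices on undirected graphs and is optimal up to a constant factor on expanders.

With perfect state information, Drakopoulos et al. [6], [7] related the required budget to the cutwidth of the graph, again up to constant factors. The work closest to ours is that of Hoffmann and Caramanis [8]. They proved that a complete binary tree, despite its logarithmic cutwidth, cannot be cured in polynomial time with a polylogarithmic budget if observations are absent or sufficiently noisy. To our knowledge, no earlier result identifies the sharp budget against time-varying policies, or determines how the budget depends on the feedback rate.

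Theorem 1 is in the spirit of the data-rate theorems for linear systems [9], [10] and the entropy bounds on feedback in [11]. Several tools in its proof are borrowed:

- Conditioning on a rare event to obtain an exponential bound is the change-of-measure method for strong converses [12].
- Covering the possible local fields by few vectors is a technique from mean-field theory [13].
- Lemma 2 is a one-sided version of the usual proof of Cheeger's inequality [14].

Pooled testing goes back to Dorfman [15].

## III. Preliminaries

### A. Notation and terminology

Vectors are boldfaced and logarithms are natural unless a base is shown. We write $H$, $I$ and $\mathrm{KL}$ for entropy, mutual information and relative entropy. For Bernoulli laws with means $z$ and $\xi$, the entropy is $h(z)$ and the relative entropy is $\mathrm{kl}(z,\xi)$. We use two standard facts.

- *Marton's inequality* [16]. If $\nu$ is a product law on $\{0,1\}^N$, then any law $\nu'$ can be coupled with $\nu$ at expected Hamming distance at most $\sqrt{N\,\mathrm{KL}(\nu'\|\nu)/2}$.
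- *Harris's inequality* [17]. In an SIS process with constant rates and a deterministic initial state, the states of any two nodes at a given time are nonnegatively correlated.

### B. The Balancing Budget

Let $B=[\beta_{ij}]$ be an irreducible nonnegative $N\times N$ matrix with zero diagonal, where $\beta_{ij}$ is the rate at which node $j$ infects node $i$. A unit of curing rate at node $i$ costs $w_i>0$. Put $W=\sum_iw_i$.

**Lemma 1** ([1], [2]): The function $\sum_{i,j}w_i\beta_{ij}u_j/u_i$ attains its minimum $G^*$ at a vector $\mathbf u>0$. With
$$f_{ij}=w_i\beta_{ij}u_j/u_i,\qquad \delta_i^*=(B\mathbf u)_i/u_i,\qquad \pi_i=w_i\delta_i^*,$$
row $i$ and column $i$ of $[f_{ij}]$ both sum to $\pi_i$. The allocation $\boldsymbol\delta^*$ costs $G^*$, and it is a cheapest $\boldsymbol\delta$ for which $B-\mathrm{diag}(\boldsymbol\delta)$ has no eigenvalue with positive real part.

We write $\pi(S)=\sum_{i\in S}\pi_i$. With $v_i=w_i/u_i$, the column sums give
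$$\textstyle\sum_iv_i\beta_{ij}=\delta_j^*v_j.\tag{1}$$

**Assumption 1** (Bounded heterogeneity): $1/\kappa\le w_i,u_i,\delta_i^*\le1$ for all $i$.

**Assumption 2** (Conductance): $\sum_{i\notin S,\,j\in S}f_{ij}\ge\phi\,\pi(S)$ whenever $\pi(S)\le G^*/2$.

**Assumption 3** (Weak contacts): $\beta_{ij}\le\eta$ for all $i,j$.

The upper bounds in Assumption 1 only fix the units of cost and time and the scale of $\mathbf u$. The assumption implies
$$N/\kappa\le W\le N,\quad W/\kappa\le G^*\le W,\quad \textstyle\sum_j\beta_{ij}\le\kappa,\quad\sum_i\beta_{ij}\le\kappa^2,\tag{2}$$
and hence $\|B\|_2^2\le\kappa^3$. Together with Assumption 3, it gives $N\ge1/(\kappa^2\eta)$.

*Remark 1:* On a digraph with all in- and out-degrees equal to $d$, unit costs and infection rates $1/d$, we have $\kappa=1$, $\eta=1/d$ and $G^*=N$, and $\phi$ is the usual conductance. In general, no symmetry of $B$ is assumed.

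### C. The Exact Process and Rate-Limited Policies

The state is $\mathbf X(t)\in\{0,1\}^N$, with $\mathbf X(0)=\mathbf 1$. A healthy node $i$ becomes infected at rate $(B\mathbf X(t))_i$, and an infected node recovers at rate $\delta_i(t)$. Let $T$ be the first time at which $\mathbf X=\mathbf 0$.

Fix a period $\Delta\in(0,1/4]$ and call its nonnegative integer multiples *sampling times*. A *policy with budget $U$ and rate $R$* has two parts.

- At each sampling time $s$, a sensor sends one of at most $2^{R\Delta}$ messages. The message has an arbitrary conditional law given the path of $\mathbf X$ up to $s$ and the earlier messages.
- The controller chooses $\boldsymbol\delta(t)\ge\mathbf 0$ as a measurable function of $t$ and the messages received so far, subject to $\mathbf w^{\mathsf T}\boldsymbol\delta(t)\le U$ at all times.

The case $R=0$ covers all static allocations and all open-loop schedules.

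For deterministic curing rates, (1) gives
$$\tfrac{d}{dt}\,\mathbb E\,\mathbf v^{\mathsf T}\mathbf X\le\textstyle\sum_j(\delta_j^*-\delta_j)\,v_j\,\mathbb EX_j.\tag{3}$$
Under Assumption 1, the static allocation $(1+\epsilon)\boldsymbol\delta^*$ therefore yields the familiar bound
$$\mathbb P(T>t)\le\kappa^2Ne^{-\epsilon t/\kappa}.\tag{4}$$

## IV. Lower Bound and Its Analysis

### A. Main Result

**Theorem 1:** Let $\kappa\ge1$, $\phi\in(0,1]$ and
$$c_0=\frac{e^{-24\kappa/\phi}}{32000\,\kappa^3}.$$
For every $\epsilon\in(0,1)$ and $\Delta\in(0,1/4]$ there are $\eta,c>0$, depending only on $\kappa,\phi,\epsilon,\Delta$, with the following property. On any network satisfying Assumptions 1–3, every policy with period $\Delta$, budget at most $(1-\epsilon)G^*$ and rate $R\le c_0\epsilon^2N$ satisfies
$$\mathbb P(T\le e^{cN})\le e^{-cN}.$$

The proof uses the constants
$$\sigma=\frac{\epsilon}{4\kappa},\quad L=\frac{12\kappa}{\phi},\quad\rho=\frac{\epsilon}{8\kappa},\quad\theta=\rho e^{-2L},\quad\mu=\log\rho-L,\quad\alpha=\frac{\theta}{1000\kappa}.$$
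In these terms, the hypothesis on the rate is $R\le\sigma\alpha N$.

### B. A Potential Function from Balancing

For $z\in[0,1]$, let $\psi(z)=\log z$ if $z\ge\theta$, and $\psi(z)=\log\theta+z/\theta-1$ otherwise. Thus $\psi'(z)=1/\max\{z,\theta\}$. For $\mathbf z\in[0,1]^N$, define
$$\Phi(\mathbf z)=\frac1W\sum_iw_i\psi(z_i),\qquad D(\mathbf z)=\sum_iw_i(1-z_i)\psi'(z_i)(B\mathbf z)_i.$$
In the mean-field model, infections raise $W\Phi$ at rate $D$. Curing lowers it at a rate no larger than the budget, because $z\psi'(z)\le1$. We show that $D$ is at least nearly $G^*$ when $\Phi$ is close to $\mu$.

**Lemma 2:** Under Assumption 2, if $m$ is a median of $\mathbf y\in\mathbb R^N$ for the weights $\pi_i$, then
$$\textstyle\sum_{i,j}f_{ij}e^{y_j-y_i}\ge G^*+\frac{\phi^2}{8}\sum_i\pi_i(y_i-m)^2.$$

*Proof:* Balance gives $\sum f_{ij}(y_j-y_i)=0$. Since $e^x\ge1+x+x_+^2/2$, the left side is at least $G^*+\frac12\sum f_{ij}(y_j-y_i)_+^2$.

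Put $p_i=(y_i-m)_+$. Integrating Assumption 2 over the level sets of $p_i^2$ gives
$$\textstyle\phi\sum_i\pi_ip_i^2\le\sum f_{ij}(p_j^2-p_i^2)_+\le2\sum f_{ij}(p_j-p_i)_+\,p_j.$$
By the Cauchy–Schwarz inequality, $\sum\pi_ip_i^2\le4\phi^{-2}\sum f_{ij}(p_j-p_i)_+^2$.

A balanced matrix has equal weight in the two directions of every cut. The same argument with $q_i=(m-y_i)_+$ therefore gives $\sum\pi_iq_i^2\le4\phi^{-2}\sum f_{ij}(q_i-q_j)_+^2$. Add the two bounds and use $(p_j-p_i)_++(q_i-q_j)_+=(y_j-y_i)_+$. ■

**Lemma 3:** Let Assumptions 1 and 2 hold.

(a) If $|\Phi(\mathbf z)-\mu|\le3$, then $D(\mathbf z)\ge(1-\epsilon/8)G^*$.

(b) If $\mathbf z$ is random, $|\mathbb E\Phi(\mathbf z)-\mu|\le2$ and $N\ge8\kappa(1-\log\theta)^2/\epsilon$, then
$$\textstyle\sum_iw_i\,\mathbb E[(1-z_i)\psi'(z_i)]\,(B\,\mathbb E\mathbf z)_i\ge(1-\epsilon/4)G^*.$$

*Proof:* (a) Let $\hat z_i=\max\{z_i,\theta\}$, $y_i=\log(\hat z_i/u_i)$ and $S=\{i:z_i\notin[\theta,\rho]\}$. We have $w_i\beta_{ij}\le\kappa f_{ij}$, and $\hat z_j/\hat z_i\le1$ whenever $z_j<\theta$. Hence
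$$\begin{aligned}D(\mathbf z)&\ge\textstyle\sum w_i\beta_{ij}z_j/\hat z_i-\kappa\sum_j\pi_jz_j\\&\ge\textstyle\sum f_{ij}e^{y_j-y_i}-\kappa\,\pi(\{j:z_j<\theta\})-\kappa\sum_j\pi_jz_j\\&\ge G^*+\phi^2V/8-\kappa\,\pi(S)-\kappa\rho\,G^*,\end{aligned}\tag{5}$$
where $V=\sum\pi_i(y_i-m)^2$ is as in Lemma 2.

Let $\bar y=W^{-1}\sum w_iy_i$. Since $0\le y_i-\psi(z_i)\le1+\log\kappa$, we have $\mu-3\le\bar y\le\mu+4+\log\kappa$. Each $i\in S$ has $y_i\ge\mu+L$ or $y_i\le\mu-L+\log\kappa$, so $|y_i-\bar y|\ge L/2$.

Since $w_i\le\kappa\pi_i$, we also have $(\bar y-m)^2\le\kappa V/W$. Consequently,
$$\textstyle\pi(S)L^2/4\le\sum\pi_i(y_i-\bar y)^2\le2V+2G^*(\bar y-m)^2\le4\kappa V.$$
Thus $\kappa\,\pi(S)\le\phi^2V/9$, and (5) proves (a).

(b) Let $\mathbf z'$ have independent coordinates with the same marginal laws as $\mathbf z$. Since $\beta_{ii}=0$, the sum in (b) equals $\mathbb ED(\mathbf z')$. The variance of $\Phi(\mathbf z')$ is at most $\kappa(1-\log\theta)^2/N\le\epsilon/8$. By Chebyshev's inequality, part (a) applies to $\mathbf z'$ with probability at least $1-\epsilon/8$. Since $D\ge0$, the claim follows. ■

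To compare changes in $\psi$ with information, define
$$g(z,\xi)=(z+\theta)\log\frac{z+\theta}{\xi+\theta}-z+\xi.$$
This function is nonnegative, bounded and Lipschitz on $[0,1]^2$.

**Lemma 4:** For arguments in $[0,1]$, the following hold.

(a) $\psi-h/\theta$ is convex, and $g(\cdot,\xi)+h$ is concave.

(b) $g\big(\lambda z+(1-\lambda)q,\ \lambda\xi+(1-\lambda)q\big)\le\lambda g(z,\xi)$, and the same holds for $\mathrm{kl}$.

(c) $(\psi(z)-\psi(\xi))^2\le8g(z,\xi)/\theta$.

*Proof:* Part (a) follows from $h''(z)\le-1/z$, $\psi''(z)\ge-1/(\theta z)$ and $\partial_z^2g\le1/z$. Part (b) holds because $g$ and $\mathrm{kl}$ are jointly convex and vanish on the diagonal.

For (c), the inequality $\log x\le x-1$ gives $g(z,\xi)\ge(\sqrt{z+\theta}-\sqrt{\xi+\theta})^2$. The derivative of $\psi$ with respect to $\sqrt{z+\theta}$ is $2\sqrt{z+\theta}/\max\{z,\theta\}\le\sqrt{8/\theta}$. ■

### C. Reduction to a Barrier Estimate

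We may assume that
$$\delta_i(t)\ge\sigma\ \text{ for all } i,t,\qquad\mathbf w^{\mathsf T}\boldsymbol\delta(t)\le(1-3\epsilon/4)G^*.\tag{6}$$
To see this, run a second process on the same infection and recovery clocks, with additional independent recoveries at rate $\sigma$ at every node. It stays below the original process, so it dies no later. Between sampling times it is an SIS process with curing rates $\delta_i+\sigma$. Each message has some conditional law given the past of the second process and the earlier messages. The second process is therefore governed by a policy of the same rate, and the added cost is $\sigma W\le\epsilon G^*/4$.

Along each sample path, define $\boldsymbol\zeta(t)\in[0,1]^N$ by
$$\dot\zeta_i=(1-\zeta_i)(B\mathbf X)_i-\delta_i\zeta_i,\qquad\boldsymbol\zeta(0)=\mathbf 1,$$
and put $M(t)=\Phi(\boldsymbol\zeta(t))$. Let $\tau_1$ be the least multiple of $\Delta$ with $\sigma\tau_1\ge2$. For sampling times $t_1<t_2\le t_1+\tau_1$, let $A(t_1,t_2)$ be the event that
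$$|M(t)-\mu|\le1\ \text{ on }[t_1,t_2]\quad\text{and}\quad M(t_2)-M(t_1)\le\sigma(t_2-t_1)-1.\tag{7}$$

**Proposition 1:** There are $\eta,c_1>0$, depending only on $\kappa,\phi,\epsilon,\Delta$, such that Assumptions 1–3, condition (6) and $R\le\sigma\alpha N$ imply $\mathbb P(A(t_1,t_2))\le e^{-c_1N}$ for all such $t_1,t_2$.

*Proof of Theorem 1:* The function $M$ is continuous, starts at $0>\mu+1$, and decreases at rate at most $G^*/W\le1$. After extinction, $\zeta_i(t)\le e^{-\sigma(t-T)}$. Hence $M$ reaches $\mu-1$ by time $T+\sigma^{-1}\log(1/\theta)$.

Let $t''$ be the first time at which $M=\mu-1$, and let $t'$ be the last earlier time at which $M=\mu+1$. Then $t''-t'\ge2$. Let $t_1$ and $t_2$ be the first and last sampling times in $[t',t'']$. We have $M(t_1)\ge\mu+3/4$ and $M(t_2)\le\mu-3/4$.

If $t_2-t_1\le\tau_1$, then $A(t_1,t_2)$ occurs. Otherwise $A(t_1,t_1+\tau_1)$ occurs, because $M$ rises by at most $1/4\le\sigma\tau_1-1$ over that interval.

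A union bound now gives $\mathbb P(T\le t)\le K(1+t)e^{-c_1N}$, where $K$ depends only on $\kappa,\phi,\epsilon,\Delta$. This proves the theorem with $c=c_1/3$ when $N$ is large. Since $N\ge1/(\kappa^2\eta)$, decreasing $\eta$ ensures that it is. ■

### D. Proof of Proposition 1

Suppose that the proposition is false. Then there is a sequence of networks, policies and times for which $\eta\to0$, and hence $N\to\infty$, while $A=A(t_1,t_2)$ has probability $e^{-o(N)}$. Asymptotic notation refers to this sequence.

Fix a multiple $\tau_0$ of $\Delta$ such that
$$e^{-\sigma\tau_0}(1+\max g)\le\alpha/2,\tag{8}$$
and let $t_0=\max\{0,t_1-\tau_0\}$. The interval $[t_0,t_2]$ has bounded length and contains a bounded number of sampling times. We derive a contradiction in four steps:

(i) Conditioned on a suitable part of $A$, the process is close in relative entropy to one with deterministic infection rates.

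(ii) The controller's posterior infection probabilities then approximately follow a linear differential equation between messages.

(iii) The information that the controller gains about individual nodes is limited by $R$.

(iv) The potential of the posterior rises, which contradicts (7).

*Step (i):* Fix $\gamma\in(0,1)$. The squared Frobenius norm of $B$ is at most $\kappa\eta N$, so only $k=o(N)$ singular values exceed $\gamma/2$. For $\mathbf x\in\{0,1\}^N$, the vector $B\mathbf x$ is within Euclidean distance $\gamma\sqrt N/2$ of its projection on the corresponding left singular vectors. That projection has norm at most $\kappa\sqrt N$. Hence a set of at most $(1+4\kappa/\gamma)^k=e^{o(N)}$ vectors approximates every $B\mathbf x$ within $\gamma\sqrt N$.

Cut $[t_0,t_2]$ into a bounded number of intervals of length at most $\ell=\gamma^2/(4\kappa^4)$. The total jump rate of $\mathbf X$ is at most $2\kappa N$. By the Poisson tail bound, the probability that some interval contains more than $4\kappa\ell N$ jumps is $e^{-\Omega(N)}$, which is negligible relative to $\mathbb P(A)$. If no interval does, then $B\mathbf X$ moves by at most $\gamma\sqrt N$ within each interval, because $\|B\|_2^2\le\kappa^3$.

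Apply the pigeonhole principle to the approximating vectors at the starts of the intervals, and then clip their entries to $[\gamma,\kappa]$. We obtain a *deterministic* path $\mathbf a(t)\in[\gamma,\kappa]^N$ and an event $A'\subseteq A$ of probability $e^{-o(N)}$ on which
$$\|B\mathbf X(t)-\mathbf a(t)\|_2\le3\gamma\sqrt N\qquad\text{for all }t\in[t_0,t_2].\tag{9}$$
This holds for every fixed $\gamma$, so it also holds when $\gamma\to0$ slowly enough along the sequence. We make such a choice.

Let $\mathbb P_0$ be the law of the path and messages up to $t_2$ when, during $[t_0,t_2]$, each healthy node $i$ is infected at rate $a_i(t)$ instead of $b_i(t)=(B\mathbf X(t-))_i$. The rules of the sensor and the controller are unchanged. By the likelihood formula for point processes [18],
$$\Lambda:=\frac{d\mathbb P}{d\mathbb P_0}=\prod_{(i,t)}\frac{b_i(t)}{a_i(t)}\ \exp\Big(-\int_{t_0}^{t_2}\sum_i(1-X_i)(b_i-a_i)\,dt\Big),$$
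where the product runs over the infections in $[t_0,t_2]$.

Multiplying $\Lambda$ by $\exp\big(-\int\sum_i(1-X_i)(b_i-a_i)^2/a_i\,dt\big)$ turns its integrand into $\sum_i(1-X_i)\,b_i(b_i/a_i-1)$. The result is the terminal value of an exponential martingale under $\mathbb P$, and it has mean at most $1$. By (9),
$$\mathbb E_{\mathbb P}[\Lambda\mathbf 1_{A'}]\le e^{9\gamma N(t_2-t_0)}=e^{o(N)}.$$
Let $\mathbb Q=\mathbb P(\cdot\mid A')$. Jensen's inequality gives
$$\mathrm{KL}(\mathbb Q\|\mathbb P_0)\le\log\frac1{\mathbb P(A')}+\log\mathbb E_{\mathbb Q}\Lambda=o(N).\tag{10}$$
From now on, all expectations, entropies and mutual informations are taken under $\mathbb Q$.

*Step (ii):* For a sampling time $s\in[t_0,t_2]$, let $\mathcal H_s$ be the $\sigma$-field generated by the messages up to and including time $s$. Let $\mathcal F_s$ also contain the path of $\mathbf X$ up to $s$, and write $s'=s+\Delta$.

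Set $\mathbf z(s)=\mathbb E[\mathbf X(s)\mid\mathcal H_s]$. For $s<t_2$, continue $\mathbf z$ on $[s,s')$ by
$$\dot z_i=(1-z_i)a_i-\delta_iz_i.\tag{11}$$
Let $\boldsymbol\xi$ solve (11) on all of $[t_0,t_2]$, with $\boldsymbol\xi(t_0)=\mathbf 1$ and no resets. For $t\in[s,s']$, the solution map of (11) from $s$ to $t$ has the form
$$x\mapsto\lambda_ix+(1-\lambda_i)q_i,\qquad0\le\lambda_i\le e^{-\sigma(t-s)},\quad q_i\in[0,1],\tag{12}$$
where $\lambda_i$ and $q_i$ are $\mathcal H_s$-measurable.

Under $\mathbb P_0$ and given $\mathcal F_s$, the coordinates of $\mathbf X(t)$ are independent with means $\lambda_iX_i(s)+(1-\lambda_i)q_i$. By (10) and the chain rule, the conditional law of $\mathbf X(t)$ under $\mathbb Q$ has expected relative entropy $o(N)$ with respect to this product law. Marton's inequality therefore provides, on an enlarged space, a vector $\mathbf X^\circ$ that has this product law given $\mathcal F_s$ and satisfies
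$$\mathbb E\|\mathbf X(t)-\mathbf X^\circ\|_1=o(N),\tag{13}$$
uniformly in $s$ and $t$.

For $t<s'$ we have $\mathbb E[\mathbf X^\circ\mid\mathcal H_s]=\mathbf z(t)$. Thus (2), (9) and (13) give
$$\|\mathbf a(t)-B\,\mathbb E\mathbf z(t)\|_1=o(N).\tag{14}$$
Taking $t=s'$ instead shows that the posterior $\mathbf z^-=\mathbb E[\mathbf X(s')\mid\mathcal H_s]$, computed just before the next message, satisfies
$$\mathbb E\|\mathbf z^--\mathbf z(s'-)\|_1=o(N).\tag{15}$$

*Step (iii):* Let $m_{s'}$ be the message sent at time $s'$. Define the nonnegative quantities
$$\begin{aligned}C(s)&=\textstyle\sum_iH(X_i(s)\mid\mathcal H_s)-H(\mathbf X(s)\mid\mathcal H_s),\\ \iota(s')&=\textstyle\sum_iI(X_i(s');m_{s'}\mid\mathcal H_s)=\sum_i\mathbb E[h(z_i^-)-h(z_i(s'))],\\ J(t)&=\textstyle\sum_i\mathbb E\,g(z_i(t),\xi_i(t)).\end{aligned}$$
The term $C$ accounts for information stored in correlations between nodes, such as parity checks, which a later message could convert into information about individual nodes.

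We first show that $C$ decays between messages. Take $\mathbf X^\circ$ for $t=s'$, and let $p_i=\mathbb E[X_i(s)\mid\mathbf X_{<i}(s),\mathcal H_s]$, where the subscript $<i$ selects the first $i-1$ coordinates. The chain rule gives $C(s)=\sum_i\mathbb E\,\mathrm{kl}(p_i,z_i(s))$. Given $\mathcal H_s$, the vector $\mathbf X^\circ$ arises from $\mathbf X(s)$ through independent coordinate channels. Data processing, (12) and Lemma 4(b) yield
$$\begin{aligned}\textstyle\sum_iH(X_i^\circ\mid\mathcal H_s)-H(\mathbf X^\circ\mid\mathcal H_s)&=\textstyle\sum_iI(X_i^\circ;\mathbf X^\circ_{<i}\mid\mathcal H_s)\\&\le\textstyle\sum_iI(X_i^\circ;\mathbf X_{<i}(s)\mid\mathcal H_s)\le e^{-\sigma\Delta}C(s).\end{aligned}$$
Replacing $\mathbf X^\circ$ by $\mathbf X(s')$ changes each of the two terms on the left by at most $\sum_ih\big(\mathbb Q(X_i^\circ\ne X_i(s'))\big)$. This is $o(N)$ by (13) and the concavity of $h$.

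Conditioning on $m_{s'}$ then lowers the sum of the marginal entropies by $\iota(s')$, and it lowers the joint entropy by at most $R\Delta$. Therefore
$$C(s')+\iota(s')\le e^{-\sigma\Delta}C(s)+R\Delta+o(N).\tag{16}$$

By Lemma 4(b), $J(t)\le e^{-\sigma(t-s)}J(s)$ on $[s,s')$. At time $s'$ we have $\mathbb E[\mathbf z(s')\mid\mathcal H_s]=\mathbf z^-$, and $\boldsymbol\xi(s')$ is $\mathcal H_s$-measurable. Jensen's inequality with Lemma 4(a), together with (15) and $w_i\le1$, gives
$$J(s')\le e^{-\sigma\Delta}J(s)+\iota(s')+o(N),\tag{17}$$
$$\mathbb E\Phi(\mathbf z(s'))\ge\mathbb E\Phi(\mathbf z(s'-))-\frac{\iota(s')}{\theta W}-o(1).\tag{18}$$

Adding (16) and (17) cancels $\iota(s')$. The initial value $C(t_0)+J(t_0)$ is zero if $t_0=0$, and it is at most $N(1+\max g)$ in any case. Moreover, $R\Delta/(1-e^{-\sigma\Delta})\le2R/\sigma\le2\alpha N$. Iterating and using (8), we find that far enough along the sequence,
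$$C(t_1)\le3\alpha N\quad\text{and}\quad J(t)\le3\alpha N\ \text{ on }[t_1,t_2].\tag{19}$$
Summing (16) over the sampling times in $(t_1,t_2]$ and using $W\ge N/\kappa$, we obtain
$$\frac1{\theta W}\sum_{t_1<s'\le t_2}\iota(s')\le\frac{3+\sigma(t_2-t_1)}{1000}+o(1).\tag{20}$$

*Step (iv):* Let $t\in[t_1,t_2]$. By Lemma 4(c) and (19),
$$|\mathbb E\Phi(\mathbf z(t))-\mathbb E\Phi(\boldsymbol\xi(t))|^2\le\frac{8J(t)}{\theta W}\le0.024.$$
Subtracting the equations for $\zeta_i$ and $\xi_i$ gives
$$|\zeta_i(t)-\xi_i(t)|\le e^{-\sigma\tau_0}+\int_{t_0}^{t_2}|b_i-a_i|\,dt,$$
where we use $\boldsymbol\zeta(0)=\boldsymbol\xi(0)$ in the case $t_0=0$. Since $\psi'\le1/\theta$, (8) and (9) imply $|M(t)-\Phi(\boldsymbol\xi(t))|\le1/2000+o(1)$ on $A'$. Hence, eventually,
$$|\mathbb E\Phi(\mathbf z(t))-\mathbb EM(t)|\le1/5.\tag{21}$$

By (7) and (21), Lemma 3(b) applies to $\mathbf z(t)$ throughout $[t_1,t_2]$. Combining it with (6), (11) and (14), we get, almost everywhere between sampling times,
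$$\frac d{dt}\mathbb E\Phi(\mathbf z(t))\ge\frac{(1-\epsilon/4)G^*-(1-3\epsilon/4)G^*}{W}-o(1)\ge2\sigma-o(1).$$
The drops at sampling times are bounded by (18) and (20). Using (21) at both endpoints, we conclude that
$$\mathbb E[M(t_2)-M(t_1)]\ge1.999\,\sigma(t_2-t_1)-0.403-o(1).$$
This contradicts (7), which holds $\mathbb Q$-almost surely. ■

## V. A Matching Policy Based on Pooled Tests

### A. Policy Description

A pooled test reports one bit: whether a given set of nodes contains an infected node. When the prevalence is of order $\epsilon$, one negative test can clear on the order of $1/\epsilon$ nodes. The policy leaves the cleared nodes untreated for one period and spends part of the saving elsewhere.

Let $k=\lfloor1/(4\epsilon)\rfloor$ and $n=\lfloor1/(640\kappa^4\epsilon)\rfloor$. Since $\pi_i\le1$, a greedy assignment splits the nodes into $k$ *batches*, each of $\pi$-weight within $1$ of $G^*/k$. Split each batch into as few *pools* of at most $n$ nodes as possible. Durations below are rounded up to multiples of $\Delta$.

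**Algorithm 1: Curing with Pooled Tests**

```
1  repeat
2      use the rates (1 − ε)δ* for time κ/ε
3      for each period during the next (4κ/ε) log N time units do
4          the sensor draws a batch uniformly at random, tests its pools,
             and reports the batch index and the results
5          S ← union of the pools that tested negative
6          if π(S) ≥ 3G*/(4k) then
7              use rate 0 on S and the rates (1 + 1/(2k))δ* elsewhere
8          else
9              use the rates (1 − ε)δ*
```

### B. Extinction Analysis

**Theorem 2:** Let Assumption 1 hold, and let $0<\epsilon\le1/(640\kappa^4)$, $N\ge\epsilon^{-3}$ and $\Delta\le1/4$. Then Algorithm 1 has budget $(1-\epsilon)G^*$, sends at most $21000\,\kappa^6\epsilon^2N$ bits per period, and satisfies
$$\mathbb ET\le(12\kappa/\epsilon)\log N.$$

*Proof:* Line 7 costs at most $(1+\frac1{2k})(1-\frac3{4k})G^*\le(1-\epsilon)G^*$. A batch has at most $2\kappa^2N/k\le16\kappa^2\epsilon N$ nodes, and $n\ge1/(1280\kappa^4\epsilon)$. It therefore has at most $20480\,\kappa^6\epsilon^2N+1$ pools. The batch index takes at most $1/\epsilon\le\epsilon^2N$ further bits.

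Let $Y=\mathbf v^{\mathsf T}\mathbf X$. We show that one pass through lines 2–9 ends the epidemic with probability at least $1/2$, from any state.

*Step (i): Line 2 lowers the prevalence.* Put $x_i=\mathbb EX_i$ and $q=\max_ix_i/u_i$. Harris's inequality gives
$$\dot x_i\le(1-x_i)(B\mathbf x)_i-(1-\epsilon)\delta_i^*x_i.$$
While $q\ge2\kappa\epsilon$, every maximizing index satisfies
$$\dot x_i/u_i\le\delta_i^*q(\epsilon-qu_i)\le-q^2/(2\kappa^2).$$
So $q\le2\kappa\epsilon$ at the end of line 2, and then $\mathbb EY\le2\kappa\epsilon N$.

*Step (ii): Testing contracts $Y$.* Condition on a state $\mathbf X$ with $Y\le8\kappa\epsilon N$ at the start of a testing period. Put
$$Z=\mathbf v^{\mathsf T}B\mathbf X=\textstyle\sum_j\delta_j^*v_jX_j\ge Y/\kappa.$$
Line 9 is used only if the positive pools of the chosen batch weigh more than $G^*/(4k)-1\ge G^*/(8k)$. The pools that contain an infected node weigh at most $n\|\mathbf X\|_1\le n\kappa Y$ in total. Hence line 9 has probability at most $8n\kappa Y/G^*\le1/10$.

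Given the batch, let $\mathbf x(t)$ be the expected state at time $t\le\Delta$ into the period. All curing rates lie in $[0,2]$, so $e^{-2t}\mathbf X\le\mathbf x(t)\le e^{Bt}\mathbf X$. By (1), $\mathbf v^{\mathsf T}B^l\mathbf X\le Z$ for all $l\ge1$.

Under line 9, the right side of (3) is therefore at most $\epsilon e^tZ$. Under line 7, $\mathbf X$ vanishes on $S$, so the right side of (3) is at most
$$-\frac{e^{-2t}Z}{2k}+\sum_{j\in S}v_j\,(e^{Bt}\mathbf X-\mathbf X)_j.$$
Each node lies in $S$ with probability at most $1/k$, so the last sum has mean at most $(e^t-1)Z/k$.

Now average over the batch and integrate over the period. Using $e^{-2\Delta}\ge0.6$, $e^\Delta\le1.3$ and $e^\Delta-1-\Delta\le0.14\Delta$, the expected change in $Y$ is at most
$$\frac{Z\Delta}{k}\,(-0.27+0.14+0.0325)\le-\frac{\epsilon\Delta}{4\kappa}\,Y.\tag{22}$$

*Step (iii): Conclusion.* By (22), $Y$ is a supermartingale along the sampling times of the testing phase until it exceeds $8\kappa\epsilon N$. By Step (i), it exceeds this level with probability at most $1/4$.

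A nonzero state has $Y\ge1/\kappa$. So, again by (22), the probability of surviving the phase without exceeding this level is at most $2\kappa^2\epsilon N\cdot N^{-1}\le1/4$. Each pass thus succeeds with probability at least $1/2$, and it lasts at most $(6\kappa/\epsilon)\log N$. ■

### C. The Critical Budget

**Corollary 1:** Fix $\Delta\in(0,1/4]$ and a sequence of networks satisfying Assumptions 1 and 2 with fixed $\kappa,\phi$, along which $\max_{i,j}\beta_{ij}\to0$. For $r\ge0$, let $U(r)$ be the infimum of the numbers $x$ such that all but finitely many of the networks admit a policy with budget $xG^*$, rate $rN$ and $\mathbb ET\le N$. Then, for all sufficiently small $r\ge0$,
$$\sqrt{\frac{\Delta\,r}{21000\,\kappa^6}}\ \le\ 1-U(r)\ \le\ \sqrt{\frac r{c_0}}.$$

*Proof:* Theorem 1 gives $U(r)\ge1-\epsilon$ for every $\epsilon\in(0,1)$ with $c_0\epsilon^2\ge r$, which is the right inequality. The left one follows from Theorem 2 when $r>0$ and from (4) when $r=0$. ■

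*Remark 2:* (Scope) Corollary 1 determines the exponent of $r$, but the two constants are far apart. The proof of Theorem 1 gives no explicit values for $\eta$ and $c$. It also does not cover unbounded heterogeneity or a sampling period that shrinks as the network grows.

## VI. Examples

In both examples, $\mathbf w=\mathbf 1$ and all row and column sums of $B$ equal $1$. Hence $\kappa=1$ and $G^*=N$.

*Example 1:* (Assumption 2 is needed) Arrange $k$ groups of $k$ nodes in a directed ring, so that $N=k^2$. Each node infects each node of the next group at rate $\eta=1/k$. Use curing rate $4$ on the first $n=\lceil3\log_2k\rceil$ groups and $1/k$ elsewhere. This static allocation costs $O(\sqrt N\log N)=o(G^*)$.

Let $x_l$ be the mean infection probability in group $l\le n$, and put $x_0=1$. Then $\dot x_l\le x_{l-1}-4x_l$, so $x_l(t)\le4^{-l}+e^{-t}$ from any initial state. The expected number of transmissions out of group $n$ during $[k,k+4k^3]$ is thus at most $4k^{-2}+ke^{-k}$, which is below $1/4$ for large $k$.

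If there is no such transmission, the groups clear in ring order, starting with group $n+1$. It suffices to wait for a recovery clock to ring at every node of each group in turn. This takes expected time at most $k^2(1+\log k)\le k^3$, and so it exceeds $4k^3$ with probability at most $1/4$. Repeating the argument gives $\mathbb ET\le10N^{3/2}$.

*Example 2:* (Assumption 3 is needed) Split an even number $N\ge4$ of nodes into pairs. Partners infect each other at rate $1/2$, and all other rates between distinct nodes are $1/(2(N-2))$. Assumption 2 holds with $\phi=1/4$. Cure every node at rate $0.9$.

Give a pair the score $0$, $1$ or $7/4$ when it has zero, one or two infected nodes. Any infection raises the total score by at most $1$. A pair with one infected node therefore contributes at most $\frac12+\frac38-0.9=-\frac1{40}$ to the drift of the total score. A pair with two contributes at most $1-2\cdot0.9\cdot\frac34=-0.35$. The expected score decays at exponential rate at least $1/40$, so the static budget $0.9\,G^*$ gives $\mathbb ET=O(\log N)$.
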